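# Which Effects Have Dijkstra Monads for Free?

Claude

*Autonomous unpublished manuscript*

## Abstract

Dijkstra monads come "for free" when a monad transformer is applied to the monad of predicate transformers. The reach of this method therefore depends on an old question: which monads have a transformer?

We answer it for monads of bounded arity on sets, and for transformers that are functorial and *runnable*, meaning that natural maps into the base monad tell the original monad's computations apart. A monad has such a transformer if and only if it has a faithful, terminating stack machine. The machine then yields a weakest-precondition calculus.

This condition is undecidable, even for monads generated by a finite algebra. Among affine monads, it holds exactly for the submonads of reader monads. Neither requirement on transformers can be dropped. In particular, without functoriality, a single polymorphic type gives every monad a transformer.

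## 1 Introduction

To obtain a weakest-precondition (WP) calculus for state, it is enough to write the state monad with a placeholder `tau`, and to read the placeholder in two ways:

```
st a = state -> tau (a * state)

tau a = a                      gives  state -> a * state
tau a = (a -> Prop) -> Prop    gives  state -> (a * state -> Prop) -> Prop
```

The first reading is the effect and the second is its monad of WPs. Ahman et al. (2017) developed this recipe for monads written in their language DM. Maillard et al. (2019) recast it using monad transformers. The definition is a transformer 𝒯, the effect is 𝒯 Id, and the specifications form 𝒯W, where W is the monad of monotone predicate transformers. Functoriality of 𝒯 sends each program to its specification.

As Maillard et al. observe, this confines the method to monads that arise from a transformer. Since Moggi (1990) and Liang et al. (1995), transformers have been found for particular effects and families of effects. We ask for a necessary and sufficient condition.

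**Runnable transformers.** Taken literally, the question has an unhelpful answer. If arities are bounded, the sum M ↦ T ⊕ M is always a transformer for T. But the sum consists of terms modulo equations, and there may be no way to execute them. So we ask that a transformer come with *run functions*, such as `runStateT`, which produce a computation in M, naturally in M. Every transformer given by a strictly positive datatype has them.

**Stack machines.** We show that T has a runnable transformer exactly when it has a deterministic operational semantics of a particular kind. A *stack machine* evaluates a computation with holes until it either halts or needs one particular hole. It must respect the equations of T and commute with substitution. We make no assumption about how the transformer is defined: naturality alone forces its run functions to have evaluation contexts, and these form the machine.

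**An undecidable boundary.** One might hope that a tool could inspect a monad and decide where `tau` should go. This is impossible even when the monad is generated by finitely many operations on a finite set. Equations can force an operation to evaluate its arguments in an order that spells out a tiling.

**Giving up functoriality.** The original definition of a transformer asks only for a monad and a lawful `lift`. In that sense every monad T has one, namely `∀r. (a -> M r) -> M (T r)`.

### 1.1 Summary of Contributions

Our results concern monads on sets. Except in the last item, transformers are functorial and T has bounded arity.

1. **A characterization.** T has a runnable transformer if and only if it has a faithful, terminating stack machine (Theorem 5). In that case it has a specification monad that distinguishes all its computations (Theorem 7).
2. **A classification.** An affine monad has a runnable transformer if and only if it embeds in a reader monad (Theorem 8).
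3. **Undecidability.** For monads generated by a finite algebra, both having a runnable transformer and being implementable in DM are undecidable (Theorem 9).
4. **A non-functorial transformer for every monad**, over base monads of bounded arity (Theorem 13).

Proofs are in the appendix.

## 2 Illustrative Examples

**Notation.** We view a computation as a term whose leaves are *results* x or *variables* y, z. Variables stand for computations not yet supplied. Running a term t against a stack e gives ⟨t | e⟩. This is either a final answer or a pair (y, e′), read as "evaluate y against e′".

### 2.1 State

For state, a stack is just a state:

```
⟨t | s⟩ = let (v, s') = t s in
          if v is a result then answer (v, s') else (v, s')
```

Suppose that the machine stops at (y, s′), and that y stands for a specification w followed by continuations uᵢ. The precondition of Q is then w (λi. wp ⟨uᵢ | s′⟩ Q). This is the familiar rule for stateful WPs.

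### 2.2 Lists

For the list monad, stacks must hold suspended terms. A stack is a pair (u, l), where u lists the results already found and l is the work that remains. To compute ⟨t | (u, l)⟩, form the word u·t·l. If it has no variable, it is the answer. Otherwise split it as u′·y·l′ at its first variable, and return (y, (u′, l′)).

### 2.3 A Datatype with No Runnable Transformer

The following non-recursive datatype is modelled on Plotkin's (1977) parallel-or.

```
type par a = Var a | Yes | Hit | Or (option a) (option a)

let var t   = match t with Var a -> Some a | _ -> None
let arg k u = match u with Some a -> k a | None -> Hit

let bind t k = match t with
  | Var a -> k a | Yes -> Yes | Hit -> Hit
  | Or u v -> match arg k u, arg k v with
              | Yes, _ | _, Yes -> Hit
              | p, q -> Or (var p) (var q)
```

It is a monad with unit `Var`. For associativity, note that `Or` sees only whether an argument is a given variable, `Yes`, or something else. The last two classes are each closed under further binds.

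Take any machine and a stack e without variables. If ⟨Or y z | e⟩ demanded y, then substituting `Yes` for z would show that ⟨Hit | e⟩ demands y, which occurs in neither `Hit` nor e. The same argument excludes z. So ⟨Or y z | e⟩ is an answer, and all instances of Or y z have that answer. No machine can then distinguish `Hit` from `Or None None`. By Theorem 5, `par` has no runnable transformer.

## 3 Runnable Transformers

### 3.1 Setting

Fix an uncountable regular cardinal κ, and call a set *small* if it has fewer than κ elements. A monad M on sets is *κ-ary* if every element of MV comes from MV₀ for some small V₀ ⊆ V. Every finitary monad is κ-ary. Unless we say otherwise, T and M are κ-ary.

We regard m ∈ MI as an I-ary operation m(uᵢ)ᵢ on M-algebras. Monads on sets preserve injections, so we treat MV₀ as a subset of MV. A *bialgebra* is a set with a T-algebra structure and an M-algebra structure. The sum T ⊕ M exists, and (T ⊕ M)A is the free bialgebra on A (Kelly 1980; Hyland et al. 2006).

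Let WA consist of the monotone maps from predicates on A to truth values that inspect their argument only on some small subset of A. This is a κ-ary submonad of the continuation monad, ordered by pointwise implication. For small A it contains all monotone predicate transformers.

**Definition 1 (Runnable transformer).** A *transformer for T* consists of:

- a functor 𝒯 from κ-ary monads to monads;
- monad morphisms lift : M → 𝒯M, natural in M;
- an isomorphism of monads 𝒯 Id ≅ T.

A *run function* at A is a set O with maps run_M : 𝒯M A → MO, natural in M. The transformer is *runnable* if, for every A, any two distinct elements of TA are separated by run_Id for some run function.

Suppose that 𝒯M A is a possibly recursive datatype in which M occurs strictly positively, with monad morphisms acting layer by layer. At M = Id its values are trees, and distinct trees differ at the end of a finite path. Following that path, and binding each M-layer along the way, is a run function. Such transformers are therefore runnable.

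Fix a set X of *results* of cardinality κ. Distinct t, t′ ∈ TA lie in TA₀ for some small A₀, and remain distinct under any map A → X that is injective on A₀. So it suffices to check runnability at A = X.

### 3.2 Evaluators

A *signature* Σ is a set of operation symbols with small arities. Let F_Σ O be the set of well-founded Σ-trees with leaves in O, and put K_Σ = (T ⊕ F_Σ)X. Thus K_∅ = TX.

A *translation* is a monad morphism F_Σ → F_Σ′. It replaces each symbol by a term, and it acts both on trees and on K_Σ.

**Definition 2 (Evaluator).** An *evaluator* is a set O with maps r_Σ : K_Σ → F_Σ O that commute with all translations.

Evaluators also arise from DM, including its higher-order types, which need not be functorial. DM is a simply typed λ-calculus with an abstract monad τ. Its computational types are

C ::= H → τA | H → C | C × C,

where A is τ-free and H is either τ-free or computational. We allow any sets as base types, and any functions between them as constants.

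Say that T is *implementable in DM* if there are a type C, a closed term ret : X → C, and a closed term (I → C) → C for each I-ary operation in a presentation of T, such that:

- the equations of T hold under every interpretation of τ;
- when τ = Id, any two distinct elements of TX are separated by some closed term of a type C → τO.

For a DM monad with actions, the operations are the terms `fun k -> bind action k`.

**Lemma 3 (Sources of evaluators).** *If T has a runnable transformer, or is implementable in DM, then evaluators separate the elements of TX.*

## 4 Transformers and Machines

### 4.1 Stack Machines

For a set V of variables, let Tm V = T(X + V). A *substitution* is a map σ : V → Tm V′. It acts on terms by bind, leaving results fixed, and we write t[σ].

**Definition 4 (Stack machine).** A *stack machine* for T consists of:

- a set O of *answers*;
- sets E(V) of *stacks*, with an action e ↦ e[σ] that respects identity and composition of substitutions;
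- maps ⟨– | –⟩ : Tm V × E(V) → S(V), where S(V) = O + V × E(V) is the set of *configurations*.

Extend substitution to configurations by o[σ] = o and (y, e)[σ] = ⟨σy | e[σ]⟩. We require

⟨y | e⟩ = (y, e)  and  ⟨t | e⟩[σ] = ⟨t[σ] | e[σ]⟩.

Given an assignment of ordinal ranks to V, write (y, e) ⇝ ⟨t | e⟩ whenever t is a term over the variables of rank lower than y. The machine is *terminating* if no such relation has an infinite chain. It is *faithful* if, for all t ≠ t′ in TX, some e ∈ E(∅) has ⟨t | e⟩ ≠ ⟨t′ | e⟩.

T is *sequential* if it has a faithful, terminating stack machine.

The machines of §2.1 and §2.2 are faithful and terminating. For state, the rank of the demanded variable decreases. For lists, the multiset of ranks in the configuration decreases. Machines restrict to submonads, so submonads of sequential monads are sequential.

### 4.2 The Characterization

**Theorem 5 (Transformers and machines).** *For a κ-ary monad T, the following are equivalent.*

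1. *T has a runnable transformer.*
2. *Evaluators separate the elements of TX.*
3. *T is sequential.*
4. *The transformer M ↦ T ⊕ M is runnable.*

The main step is to extract a machine from evaluators. Fix O. Let Nat(V) consist of the families s_Σ : (K_Σ)^V → F_Σ O that commute with translations. Let Lin(V) consist of the families e_Σ : (K_Σ)^V × K_Σ → F_Σ O that commute with translations and are *linear* in their last argument:

e(ρ, f(uᵢ)ᵢ) = f(e(ρ, uᵢ))ᵢ  for every f ∈ Σ.

Linear families behave like evaluation contexts. They use their last argument first, and only once.

**Lemma 6 (Unique decomposition).** *The map O + V × Lin(V) → Nat(V) that sends o to the constant family, and (y, e) to λρ. e(ρ, ρy), is a bijection.*

We take the linear families as stacks.

### 4.3 Weakest Preconditions from a Machine

Conversely, a machine can run programs that mix T with any M. We treat each occurrence m(uᵢ)ᵢ of an M-operation as a variable, and perform m when the machine demands it. For M = W this gives

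```
wp o            Q = Q o
wp (w(uᵢ)ᵢ, e)  Q = w (λi. wp ⟨uᵢ | e⟩ Q)
```

**Theorem 7 (The Dijkstra monad of a machine).** *Let T have a faithful, terminating machine, and let θ : T → T ⊕ W be the injection.*

1. *For e ∈ E(∅), the equations above define a map u ↦ wp ⟨u | e⟩ from (T ⊕ W)X to WO. For t ∈ TX, wp ⟨θt | e⟩ Q holds exactly when Q holds of the answer ⟨t | e⟩.*
2. *T ⊕ W carries a preorder ⊑ for which these maps, bind and lift are monotone.*
3. *If θt ⊑ θt′, then t = t′.*

So θ is an effect observation in the sense of Maillard et al. (2019). Its Dijkstra monad assigns to a specification u the set of computations t with u ⊑ θt.

### 4.4 Affine Effects

A monad is *affine* if T1 has one element, or equivalently if every operation satisfies t(z, …, z) = z.

**Theorem 8 (Affine monads).** *An affine κ-ary monad has a runnable transformer if and only if it embeds in a reader monad (–)^R.*

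For instance, finite distributions form an affine monad with a commutative binary operation. No nontrivial reader monad has such an operation. So no monad containing finite distributions has a runnable transformer.

## 5 Undecidability for Finite Effects

A *finite algebra* B is a finite set with finitely many finitary operations, given by tables. It generates the monad T_B of terms modulo the equations true in B. Equivalently, T_B is generated by finitely many actions of the continuation monad with answer type B.

All our positive instances will lie inside one monad:

LV = V + V\*.

Its unit is inl. Binding k to a word replaces each letter y by y′ if ky = inl y′, and deletes the letter otherwise.

Every submonad of L is implementable in DM. Take

C = (1 → τ(LX)) × (1 → τ(X + 1)).

The term ret x returns x in both components. For the operation given by a word y₁…yₙ, the first component runs the second components of y₁, …, yₙ in order, and returns the word of those outcomes that lie in X. Its second component immediately returns the element of 1. Nested words are thus deleted without any effect, so the equations hold for every τ. When τ = Id, the first component of an element of LX returns that element.

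**Theorem 9 (Undecidability).** *Let 𝒞 be a class of sequential monads that contains every monad embeddable in L. No algorithm decides, given a finite algebra B, whether T_B ∈ 𝒞. In particular, it is undecidable whether T_B has a runnable transformer, and whether T_B is implementable in DM.*

Each set T_B n is finite and computable. It follows that no finite list of first-order conditions on operations of fixed finite arities can replace machines in Theorem 5.

### 5.1 From Rectangles to Words

A *tile* has four edges, each carrying a colour or the border mark #. A *bordered rectangle* is a nonempty finite rectangular array of tiles in which adjacent edges agree, and exactly the outer edges carry #. It is undecidable whether a finite tile set admits one. This is the emptiness problem for tiling-recognizable picture languages (Giammarresi and Restivo 1997; de Prophetis and Varricchio 1997).

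Call a tile set *normal* if:

- no tile has the same colour on two opposite edges;
- tiles that match horizontally along a colour agree on whether their north edges are #, and on whether their south edges are #;
- tiles that match vertically along a colour agree in the same way on their east and west edges.

We may assume normality. Add alternating parity bits to the colours, using four copies of each tile, and record in each colour which of the two perpendicular edges are #. This does not change whether a bordered rectangle exists.

For a tile set Θ, regard east, west, north and south as partial maps from tiles to colours, undefined at #. A partial map acts on words letter by letter, deleting the letters on which it is undefined. A *solution* is a nonempty word w ∈ Θ\* such that

east(w) = west(w)  and  north(w) = south(w).

**Lemma 10 (Rectangles as words).** *A normal tile set admits a bordered rectangle if and only if it has a solution.*

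### 5.2 From Words to Algebras

Choose a finite set D that contains Θ and the colours, with |D| ≥ 2|Θ|. Let Par be the set of partial maps from Θ to D. It contains the inclusion ι and the empty map ∅.

An equivalence ≈ on Par is *admissible* if it is preserved by postcomposition with partial maps from D to D, and

east ≈ west,  north ≈ south,  ι ≉ ∅.

It determines a finite algebra B(≈) on the set D + Par/≈. This algebra has a constant c = [∅] and one Θ-ary operation t. The value of t(b_a)_a is the class of the partial map that sends a to b_a whenever b_a ∈ D.

**Lemma 11 (Words as evaluation orders).**

1. *If Θ has a solution, then the monad generated by B(≈) embeds in L for some admissible ≈.*
2. *If the monad generated by B(≈) is sequential for some admissible ≈, then Θ has a solution.*

There are finitely many admissible equivalences, and we can list them. An algorithm for 𝒞 would therefore decide the tiling problem. This proves Theorem 9.

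The solution in part 2 is the order in which an evaluator r uses the arguments of t. Precisely, take a unary symbol p_a for each argument. The tree r(t(p_a(c))_a) is then a word followed by a leaf, and we call this word the *trace* of t.

**Corollary 12 (No computable bound on evaluation).** *For every computable function f, there is an algebra B = B(≈) such that T_B has a runnable transformer, but t has a trace longer than f(size of B) under every evaluator that separates two instances of t.*

## 6 Transformers without Functoriality

Runnability cannot be omitted from Theorem 5, since T ⊕ (–) is always a transformer. Functoriality cannot be omitted either.

Let T be any monad on sets, with unit η and multiplication μ. In the following definitions, ∀ denotes the set of families natural in R:

```
Push M A = ∀R. (A -> M R) -> M (T R)

return a = λk. Mη (k a)
u >>= f  = λk. Mμ (u (λa. f a k))
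lift m   = λk. Mη (m >>= k)
run u    = u return_M
```

These families form a set because R ↦ (MR)^A is accessible. The monad is the pushforward of T along the functor M, which is due to Street (1972); see also Doña Mateo (2024). Our observation is that it serves as a transformer when M is itself a monad.

**Theorem 13 (A non-functorial transformer for every monad).** *For every monad T on sets and every κ-ary M, Push M is a monad and lift is a monad morphism. Moreover, run ∘ lift = Mη, and run : Push Id → T is an isomorphism of monads.*

In particular, lift is injective whenever η is. If T is κ-ary but not sequential, Theorem 5 shows that no functorial action on monad morphisms makes lift and run natural.

## 7 Related Work

**Dijkstra monads.** Ahman et al. (2017) proposed extending DM to reach more effects. Maillard et al. (2019) gave a dependently typed language for defining transformers, and supplied effect observations directly where no transformer was known. Transformers remain a standard way of adding effects to specification monads (Pribisova et al. 2026). Theorem 5 bounds what any language of runnable transformers can express. It does not rule out hand-made Dijkstra monads for non-sequential effects. Nor does it cover the continuation example of Ahman et al., which is not functorial.

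**Constructing transformers.** Hyland et al. (2006) derive many transformers from sums and tensors. Jaskelioff and Moggi (2010) distinguish several kinds of transformer, and ours are their covariant ones. Piróg (2016) treats backtracking. The closest general result we know is that of Jiang et al. (2025), who extend relative monads definable in a stack-based call-by-push-value calculus to transformers. These works give sufficient conditions. We start from an arbitrary κ-ary monad and show that a stack discipline is also necessary.

**Sequentiality.** Bauer et al. (2013) and Jaskelioff and O'Connor (2015) represent second-order functionals that are parametric in a monad as strategy trees. Lemma 6 is an analogue in which the arguments range over terms modulo an arbitrary theory. Our use of fresh constants as probes follows the use of errors by Cartwright and Felleisen (1992). The view of stacks as linear maps is familiar from call-by-push-value (Levy 2004). Lemma 15 is in the style of Mason and Talcott (1991).

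When stacks contain no variables, our machines reduce to comodels, or stateful runners, with halting (Plotkin and Power 2008; Uustalu 2015). In general, stacks form a module over the monad of terms.

**Impossibility results.** Zwart and Marsden (2022) give equational obstructions to distributive laws. Adámek et al. (2012) show that sums can fail to exist when arities are unbounded. Both exclude a particular way of combining monads. Loader (2001) proved that observational equivalence in finitary PCF is undecidable, another case where sequentiality is undecidable on finite data. His result depends on higher types, whereas the input in Theorem 9 is a first-order algebra.

## 8 What Is Settled, and What Remains

For monads of bounded arity on sets, having a runnable transformer is the same as having a faithful, terminating stack machine. Choosing where to write `tau` amounts to choosing an evaluation order, and no algorithm can tell whether a suitable order exists.

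We leave three questions open. First, our undecidable instances are given by equations. The problem may be decidable for monads on non-recursive polynomial datatypes. Second, we bound the arity of W, and do not determine which sequential monads have runnable transformers over all monads on sets. Third, general recursion would call for domains and for machines that may diverge.

## A Appendix

### A.1 Proof of Lemma 3

*Transformers.* The morphisms T ≅ 𝒯 Id → 𝒯F_Σ and lift make 𝒯F_Σ X a bialgebra. So the unit extends to a homomorphism h_Σ : K_Σ → 𝒯F_Σ X.

For a translation φ, the map 𝒯φ preserves the T-operations by functoriality. It carries each symbol f to φf by naturality of lift. By freeness, h commutes with translations. Hence run ∘ h is an evaluator for every run function. Since h_∅ is the given isomorphism, these evaluators separate TX.

*DM.* Interpret τ as F_Σ. Each computational type is a Σ-algebra pointwise, and C is a T-algebra by hypothesis. So ret extends to a homomorphism h_Σ from K_Σ to the interpretation of C.

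Given a translation φ, define a logical relation between the two interpretations. Use equality at τ-free types, the graph of φ at τA, and the usual clauses for functions and products. Since φ preserves return and bind, every closed term is related to itself. By induction on C, the operations f and φf take related arguments to related results.

The set of u such that h(u) is related to h(φu) thus contains X and is closed under all operations. So it is all of K_Σ. Hence d ∘ h is an evaluator for every closed d : C → τO, and these separate TX by hypothesis. ∎

### A.2 Proof of Lemma 6

Each element of K_Σ involves only a small set of symbols. A family in Nat(V) or Lin(V) is therefore determined by signatures of size at most |V| + κ, and we may treat both collections as sets. Below, translations fix every symbol that we do not mention.

**Lemma 14 (Roots).** *Let s ∈ Nat(V). Either s is constantly some o ∈ O, or there is y ∈ V such that s(ρ) has root f whenever ρy has the form f(uᵢ)ᵢ.*

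*Proof.* Take a fresh constant c_z for each z ∈ V, and let γz = c_z. The tree s(γ) is a leaf o or a constant c_y.

Let ρ be over Σ. Take fresh symbols f_z, and put ρ′z = f_z(ρz), with f_z unary. There is one exception: if s(γ) = c_y and we are given ρy = f(uᵢ)ᵢ, let f_y have the arity of f and put ρ′y = f_y(uᵢ)ᵢ.

The translation f_z(…) ↦ c_z sends ρ′ to γ, so it sends s(ρ′) to s(γ). It preserves leaves and roots in Σ. So s(ρ′) = o in the first case, and s(ρ′) has root f_y in the second. Now translate ρ′ back to ρ, erasing the unary wrappers and, in the second case, renaming f_y to f. ∎

*Injectivity.* Let s = λρ. e(ρ, ρy) with e linear. Then s(γ) = c_y, so s is not a constant family and it determines y.

Given ρ and u, take a fresh binary symbol b and put ρ_u = ρ[y ↦ b(u, ρy)]. Let π translate b to its second projection, so that πρ_u = ρ. By linearity, s(ρ_u) has root b and left subtree e(ρ_u, u). Therefore

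e(ρ, u) = π(left subtree of s(ρ_u)).  (∗)

So s determines e.

*Surjectivity.* Let s be non-constant, with y given by Lemma 14. Then s(ρ_u) has root b, and we define e by (∗). This family commutes with translations, since any translation extends to one that fixes b and commutes with π.

We first show that e(ρ, ρy) = s(ρ). For a fresh unary p, Lemma 14 gives s(ρ[y ↦ p(ρy)]) = p(G) for some tree G. The translation δ : p(z) ↦ b(z, z) shows that s(ρ_u) = b(δG, δG) when u = ρy. Since πδ erases p,

e(ρ, ρy) = πδG = πδ(p(G)) = s(ρ).

For linearity, let f ∈ Σ have arity I. Take a fresh g of arity I + 1. By Lemma 14,

s(ρ[y ↦ g((uᵢ)ᵢ, ρy)]) = g((Gᵢ)ᵢ, G′)

for some trees Gᵢ and G′. Consider the translations

αᵢ : g(z̄, z′) ↦ b(zᵢ, z′),  β : g(z̄, z′) ↦ b(f(z̄), z′).

Applying αᵢ gives e(ρ, uᵢ) = παᵢGᵢ. Applying β gives e(ρ, f(uᵢ)ᵢ) = f(πβGᵢ)ᵢ. Both παᵢ and πβ send g to its last projection, so e is linear. ∎

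### A.3 From Evaluators to a Machine

In Theorem 5, (1) ⇒ (2) is Lemma 3, and (4) ⇒ (1) is immediate. We now prove (2) ⇒ (3).

Choose a separating evaluator for each pair of distinct elements of TX. Let O be the disjoint union of their answer sets. Put E(V) = Lin(V), and identify S(V) with Nat(V) by Lemma 6.

A term t ∈ Tm V has a value t(ρ) ∈ K_Σ for every ρ. Let σ act on families by precomposition with ρ ↦ (λy. (σy)(ρ)), and define

⟨t | e⟩ = λρ. e(ρ, t(ρ)).

This action on Nat(V) agrees with the one prescribed for configurations, and both machine equations hold by unfolding.

*Termination.* Suppose that (yₙ₊₁, eₙ₊₁) = ⟨tₙ | eₙ⟩ for all n ∈ ℕ, where tₙ is over variables of rank lower than yₙ. Take one symbol f of arity ℕ, which is small. Define ρ by recursion on rank, setting ρy = f(u_{y,n})ₙ. Here u_{y,n} is tₙ(ρ) if y = yₙ, and a fixed result otherwise.

Let Gₙ = eₙ(ρ, ρyₙ). By linearity, the n-th child of Gₙ is eₙ(ρ, tₙ(ρ)) = Gₙ₊₁. So the well-founded tree G₀ has an infinite branch, a contradiction.

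*Faithfulness.* Suppose that t, t′ ∈ TX satisfy ⟨t | e⟩ = ⟨t′ | e⟩ for all e ∈ E(∅). We show that s[t/y] = s[t′/y] for every s ∈ S({y}), by well-founded induction along ⇝.

This is clear for answers. If s = (y, e), then s ⇝ ⟨t′ | e⟩, and

s[t/y] = ⟨t | e[t/y]⟩ = ⟨t′ | e[t/y]⟩ = ⟨t′ | e⟩[t/y] = ⟨t′ | e⟩[t′/y] = s[t′/y].

The fourth equality is the induction hypothesis. Each chosen evaluator is an element of Nat({y}), so none of them separates t from t′. Hence t = t′. ∎

### A.4 From a Machine to Run Functions and WPs

We prove (3) ⇒ (4) of Theorem 5, and Theorem 7. Fix a faithful, terminating machine. Let M carry partial orders for which bind is monotone. For Theorem 5 we use equality as the order.

Define the set N of *nodes* inductively. A node is a formal expression m(uᵢ)ᵢ, where I is a cardinal below κ, m ∈ MI and uᵢ ∈ Tm N. Since T is κ-ary and κ is regular, the construction closes after κ stages. Rank each node by the stage at which it appears. Its children are then terms over nodes of lower rank.

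Put P = Tm N. By termination, we can define ev : S(N) → MO recursively:

ev(o) = return o,  ev(m(uᵢ)ᵢ, e) = m >>= λi. ev ⟨uᵢ | e⟩.

For u, v ∈ P, write u ≼ v if ev ⟨u | e⟩ ≤ ev ⟨v | e⟩ for every e ∈ E(N).

**Lemma 15 (Replacement).** *Let ρ, ρ′ : V → P satisfy ρy ≼ ρ′y for all y, and extend both by the identity on N. Then ev(s[ρ]) ≤ ev(s[ρ′]) for every s ∈ S(V + N).*

*Proof.* Give the variables in V rank κ, and use well-founded induction along ⇝. Answers are immediate.

If s = (m(uᵢ)ᵢ, e), then ev(s[ρ]) = m >>= λi. ev(⟨uᵢ | e⟩[ρ]), and likewise for ρ′. Apply the induction hypothesis and monotonicity of bind.

If s = (y, e) with y ∈ V, put s′ = ⟨ρ′y | e⟩, so that s ⇝ s′. Then

ev(s[ρ]) = ev ⟨ρy | e[ρ]⟩ ≤ ev ⟨ρ′y | e[ρ]⟩ = ev(s′[ρ]) ≤ ev(s′[ρ′]) = ev(s[ρ′]). ∎

*A bialgebra.* Taking s = ⟨t | e⟩ with t ∈ TV and e ∈ E(N) shows that every T-operation on P is monotone for ≼. By the definition of ev, the node m(uᵢ)ᵢ is monotone in m and in the uᵢ.

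Let P̄ be the quotient of P by the equivalence associated with ≼. It is a T-algebra. The monad laws of M, applied in the definition of ev, give the following equations in P̄:

(return j)(uᵢ)ᵢ = uⱼ,  (m >>= k)(uⱼ)ⱼ = m((k i)(uⱼ)ⱼ)ᵢ.

Since M is κ-ary, these equations make P̄ an M-algebra. So P̄ is a bialgebra with monotone operations.

*Run functions.* Let q : P → (T ⊕ M)X interpret nodes as M-operations. Its image is a sub-bialgebra containing X, so q is surjective.

Let h : (T ⊕ M)X → P̄ be the homomorphism that fixes results. By induction on ranks, h ∘ q is the quotient map. Thus ev ⟨u | e⟩ depends only on qu. For e ∈ E(∅), we may therefore define

run^e_M(qu) = ev ⟨u | e⟩.

A monad morphism φ : M → M′ relabels nodes recursively, giving a renaming φ̂ of variables. By induction on ranks, q(u[φ̂]) = (T ⊕ φ)(qu). By induction along ⇝, ev(s[φ̂]) = φ(ev s). Hence run^e is natural in M.

For t ∈ TX, we have run^e_M(t) = return ⟨t | e⟩. By faithfulness, these run functions separate TX. This completes the proof of Theorem 5. With M = W, it also proves part 1 of Theorem 7.

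*The preorder.* Let M = W. Each u ∈ (T ⊕ W)A induces an operation û : P̄^A → P̄. It is monotone, being built from monotone operations. Put u ⊑ v if û(k) ≼ v̂(k) for every k.

The operation induced by u >>= f is the composite of û with the operations induced by the f a. So bind is monotone in both arguments. Lift is monotone because nodes are monotone in m. Taking k to be the map X → P̄ given by the unit shows that the wp maps are monotone.

Finally, let t ≠ t′ in TA. Choose k : A → X that keeps them distinct, and a closed stack on which they then give answers o ≠ o′. In W, return o ≰ return o′. Hence θt ⋢ θt′. ∎

### A.5 Proof of Theorem 8

A reader monad has the machine of §2.1 with a state that never changes. So its submonads are sequential.

Conversely, let T be affine and have a runnable transformer. Use the machine of §A.3. Take t ∈ TV with V small, and e ∈ E(∅). Renaming all variables to z turns ⟨t | e⟩ into ⟨z | e⟩ = (z, e). So ⟨t | e⟩ is not an answer, and it has the form (y, e′). We claim that it equals (y, e).

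Given ρ over Σ, take fresh V-ary symbols g and g_v for v ∈ V. Put ρ′v = g_v(ρz)_z. The tree G = e(t(ρ′)) has root g_y, by linearity of e′.

Rename every g_v to g. Since T is affine, this sends t(ρ′) to g(ρz)_z, and so sends G to g(e(ρz))_z. The symbol g occurs only at the root of that tree. Therefore G = g_y(e(ρz))_z. Translating each g_v to the v-th projection now gives e(t(ρ)) = e(ρy), which proves the claim. It extends to arbitrary V because T is κ-ary.

Define ξ : TV → V^{E(∅)} by ⟨t | e⟩ = (ξ(t)(e), e). The two machine equations say that ξ preserves return and bind. If ξt = ξt′, then t[σ] and t′[σ] give the same answers for every σ : V → X. By faithfulness they are equal for every such σ, so t = t′. ∎

### A.6 Proof of Lemma 10

Given a bordered rectangle, list its rows from bottom to top, each from left to right. The two sides of the first equation both list the inner vertical edges, in the same order. The two sides of the second both list the inner horizontal edges. So this word is a solution.

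Conversely, let a₁…aₙ be a solution. Let J_e, J_w, J_n and J_s be the sets of positions whose east, west, north and south edges, respectively, are not #. The two equations say that there are increasing bijections

H : J_e → J_w,  U : J_n → J_s,

with east(a_k) = west(a_{Hk}) and north(a_k) = south(a_{Uk}).

By normality, H preserves and reflects membership in J_n and in J_s. Similarly, U preserves and reflects membership in J_e and in J_w. Hence UH and HU are both increasing bijections from J_e ∩ J_n to J_w ∩ J_s. There is at most one increasing bijection between two finite chains, so UH = HU.

By normality again, H and U have no fixed points. Being increasing, they have no cycles. Start anywhere, apply H⁻¹ as long as possible, and then apply U⁻¹ as long as possible. We reach a position k outside J_w ∪ J_s.

Let p and q be the largest numbers such that H^p k and U^q k are defined. By induction on j ≤ q, the positions k(i, j) = U^j H^i k are defined for all i ≤ p, and satisfy H k(i, j) = k(i+1, j) for i < p. Indeed, if j < q then k(0, j) ∈ J_n. So the whole of row j lies in J_n, and we can apply U and use UH = HU.

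Adjacent tiles in this array match. By the preservation properties, k(i, j) lies in J_w exactly when i > 0, in J_e exactly when i < p, in J_s exactly when j > 0, and in J_n exactly when j < q. So the array is a bordered rectangle. ∎

### A.7 Proofs of Lemma 11 and Corollary 12

*Part 1.* Let w be a solution. Put g ≈ h if g(w) = h(w). This equivalence is admissible.

Let L_w V ⊆ LV consist of the variables together with the words g(w), for all partial maps g from Θ to V. This is the submonad of L generated by the operations t = w and c = the empty word. As an algebra for these operations, L_w D is isomorphic to B(≈). So every equation of L_w holds in B(≈).

Conversely, two distinct elements of L_w V mention at most 2|Θ| variables between them. A map V → D that is injective on those variables keeps them distinct. So B(≈) satisfies no further equations, and the monad it generates is isomorphic to L_w.

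*Part 2.* Let T be the monad generated by B(≈). For g ∈ Par, let t[g] ∈ TD be the instance of t whose argument at a is the variable g(a), or c if g(a) is undefined.

A valuation v : D → B(≈) restricts to a partial map v′ from D to D, and t[g] evaluates under v to the class of v′ ∘ g. Admissibility therefore gives

t[east] = t[west],  t[north] = t[south],  t[ι] ≠ t[∅].

Regard D as a subset of X. By Theorem 5, some evaluator r separates t[ι] from t[∅]. So the family λρ. r(t(ρ)) is not constant. By Lemma 14, the trace w of t is nonempty.

For g ∈ Par, translate p_a to p_{g(a)}, or erase it if g(a) is undefined. This sends t(p_a(c))_a to the value of t[g] at d ↦ p_d(c). Since r commutes with translations, the trace of t[g] is g(w). Equal terms have equal traces, so w is a solution. ∎

*Corollary 12.* The last argument applies to any evaluator that separates two instances of t. Suppose that the corollary fails for f. By part 1, every solvable Θ then has a solution no longer than the maximum of f(size of B(≈)) over its admissible equivalences. This bound is computable from Θ, so an exhaustive search decides the tiling problem, a contradiction. ∎

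### A.8 Proof of Theorem 13

For the unit laws,

(return a >>= f) k = Mμ (Mη (f a k)) = f a k,

(u >>= return) k = Mμ (u (Mη ∘ k)) = Mμ (MTη (u k)) = u k.

The second line uses naturality of u. For associativity, put j = λa. f a (λb. g b k). Then

((u >>= f) >>= g) k = Mμ (Mμ (u j)),

(u >>= λa. f a >>= g) k = Mμ (u (Mμ ∘ j)) = Mμ (MTμ (u j)).

These agree by associativity of μ.

Lift preserves return by the left unit law of M. It preserves bind because

(lift m >>= lift ∘ f) k = m >>= λa. Mη (f a >>= k) = lift (m >>= f) k.

Also, run (lift m) = Mη m by the right unit law of M.

When M = Id, run is the Yoneda bijection. It sends return a to ηa. By naturality of u, it sends u >>= f to μ(T(run ∘ f)(run u)). So it is an isomorphism of monads. ∎
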